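\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\A}{\mathscr{A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Outage Capacity of Memoryless Channels with Arbitrary Alphabets\\
Under Channel Estimation Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For finite alphabets, the estimation-induced outage capacity of an unknown memoryless channel is a max--min mutual information. For infinite alphabets this expression can be too large. We determine the capacity for arbitrary input and output alphabets, every measurable family of memoryless channels, and every outage probability below one. The result includes the compound channel whose state is unknown at both terminals. The capacity is a sup--inf mutual information between a single input letter and the output of a scalar quantizer that is trained on earlier channel outputs. The formula contains a supremum over the training length, which cannot be bounded in general. We prove the strong converse for maximum error under a uniform tail condition on the information density. This condition is automatic when at least one alphabet is finite, and in that case no code of length $n$ exceeds capacity by more than an explicit $O(n^{-1/2})$ term. For channels with countably many outputs whose labels are unknown, we reduce the formula to a single-letter expression.
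\end{abstract}

\section{Introduction}

A receiver that starts from an imperfect channel estimate has to learn the rest of the channel from the signal it is decoding. With finite alphabets there are finitely many parameters to learn, and learning them costs no rate. With continuous outputs and no parametric model, some features of the channel may be impossible to learn uniformly over the plausible states. We ask which rates can then be guaranteed with a prescribed outage probability.

We use the model of Piantanida, Matz and Duhamel \cite{pmd06}. A memoryless channel $W_\theta$ has a state $\theta$ that stays fixed during a codeword. The terminals know an estimate $\hat\theta$ and the conditional law of $\theta$ given $\hat\theta$. A code must have small maximum error probability on a set of states of conditional probability at least $1-\gamma$. For finite alphabets, the main theorem of \cite{pmd06} states that the capacity is
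\begin{equation}\label{eq-F}
F(\gamma)=\sup_{P}\ \sup_{\Lambda:\,\Pr(\Lambda|\hat\theta)\ge 1-\gamma}\ \inf_{\theta\in\Lambda} I(P,W_\theta),
\end{equation}
and that the strong converse holds. The journal version \cite[Sec.~II-C]{pmd09} raises the extension to continuous alphabets and leaves it open.

Expression \eqref{eq-F} extends the compound channel theorem of Blackwell, Breiman and Thomasian \cite{bbt} and Wolfowitz \cite{wolfowitz}. For finite alphabets, closely related problems have been refined to second order \cite{polyanskiy,yhn}. Less is known for infinite alphabets. It goes back to Kesten \cite{kesten} that the compound channel formula can fail when the input is finite and the output is not. Coding theorems have since been obtained for Gaussian families \cite{rv,ydkp} and for smooth parametric families \cite{hayashi}. Ahlswede \cite{ahlswede} treated finite input and general output with the error averaged over the state. Loyka and Charalambous \cite{lc} study general compound channels by information-spectrum methods, but they give the state to the receiver and point out that their results need this assumption. We know of no earlier capacity formula with a single-letter input, and no strong converse, for an arbitrary family with general output and an uninformed receiver.

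In this paper we remove both finiteness assumptions from the theorem of \cite{pmd06} (Section~2). The capacity formula needs no smoothness, compactness or domination. The strong converse needs a tail condition, which always holds if either alphabet is finite and which cannot be dropped in general. The main step (Section~3) shows that any block decoder can be imitated, for all channels at once, from the outputs of one trained scalar quantizer. Section~4 evaluates the formula and shows that the capacity can be any positive fraction of \eqref{eq-F}.

\section{Problem Statement and Main Result}

We first define the outage capacity for general alphabets and then state the coding theorem. Logarithms are natural, $v^+=\max(v,0)$ and $v^-=(-v)^+$.

\subsection{Problem Definition}

Let $\X$ be a set, and let $\Y$ and $\Theta$ be measurable spaces. For $x\in\X$ and $\theta\in\Theta$, let $W_\theta(\cdot|x)$ be a probability measure on $\Y$, with $W_\theta(B|x)$ measurable in $\theta$ for each measurable $B$. We write $W_\theta^n(\cdot|\mb x)$ for the product measure. The estimate $\hat\theta$ is fixed, codes may depend on it, and we omit it from the notation. The conditional law $\psi$ of $\theta$ given $\hat\theta$ is an arbitrary probability measure. For $0\le\gamma<1$, let $\mathscr L_\gamma$ be the collection of \emph{confidence sets}, that is, measurable sets $\Lambda$ with $\psi(\Lambda)\ge1-\gamma$.

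We are given a cost $\Gamma:\X\to[0,\infty)$ and a budget $\mc P$, with $\Gamma(x)\le\mc P$ for at least one $x$. Let $\mathscr P$ be the set of finitely supported distributions $P$ on $\X$ with $\Gamma(P)=\sum_xP(x)\Gamma(x)\le\mc P$. The support of the distribution under discussion is denoted by $\A$, and $PW$ is the output law.

A code of length $n$ and size $M$ consists of codewords $\mb x(1),\dots,\mb x(M)\in\X^n$, each of total cost at most $n\mc P$, and a measurable decoder $\phi:\Y^n\to\{0,1,\dots,M\}$. Its maximum error probability in state $\theta$ is
\[
e_{\max}(\theta)=\max_m W_\theta^n\big(\phi\ne m\,\big|\,\mb x(m)\big).
\]
Its \emph{composition} is the empirical distribution of all $nM$ letters of the codebook. The composition belongs to $\mathscr P$.

For $0<\epsilon<1$, let $M^*(n,\epsilon,\gamma)$ be the supremum of the sizes of codes with $\{\theta:e_{\max}(\theta)\le\epsilon\}\in\mathscr L_\gamma$. The estimation-induced outage capacity is
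\[
C(\gamma)=\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\frac1n\log M^*(n,\epsilon,\gamma)\in[0,\infty].
\]
We say that the \emph{strong converse holds at $\gamma$} if $n^{-1}\log M^*(n,\epsilon,\gamma)\to C(\gamma)$ for every $0<\epsilon<1$.

\subsection{Coding Theorem}

A \emph{trained quantizer} of order $N\ge0$ is a measurable map $q:\Y^N\times\Y\to\Z$ into a finite set. For each training sequence $\mb t\in\Y^N$ it turns a channel $W$ into the finite-output channel
\[
W^{q,\mb t}(z|x)=W\big(\{y:q(\mb t,y)=z\}\,\big|\,x\big).
\]
Define
\begin{equation}\label{eq-J}
I_q(P,W)=\int I(P,W^{q,\mb t})\,(PW)^N(d\mb t),\qquad
J(P,\Lambda)=\sup_q\ \inf_{\theta\in\Lambda}I_q(P,W_\theta),
\end{equation}
where the supremum is over trained quantizers of all orders. The quantizer does not depend on $\theta$, and it does not see the inputs that produced $\mb t$.

There is a second expression, which uses no quantizers. For a finitely supported prior $\pi$ on $\Lambda$, draw $\theta\sim\pi$, and then draw pairs $(X_j,Y_j)$, $j\ge0$, independently from $P\times W_\theta$. With $X^N=(X_1,\dots,X_N)$, put
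\[
J_N(P,\Lambda)=\inf_\pi I_\pi(X_0;Y_0\,|\,X^N,Y^N).
\]
Since $X_0$ is independent of $(X^N,Y^N)$, this mutual information equals $I_\pi(X_0;Y_0,X^N,Y^N)$. Hence $J_N$ is nondecreasing in $N$.

Finally, let $\imath_{P,W}(x;y)=\log\frac{dW(\cdot|x)}{dPW}(y)$ be the information density, regarded as a random variable under $P\times W$. Put
\[
\tau_\theta(u)=\sup_{P\in\mathscr P}\Pr\{\imath_{P,W_\theta}>u\}.
\]

\begin{theorem}\label{theo-main}
Let $0\le\gamma<1$.

(a) For arbitrary alphabets,
\begin{equation}\label{eq-main}
C(\gamma)=\sup_{P\in\mathscr P}\ \sup_{\Lambda\in\mathscr L_\gamma}J(P,\Lambda).
\end{equation}

(b) Suppose that, for each $x$, the measures $W_\theta(\cdot|x)$, $\theta\in\Lambda$, have densities with respect to a common $\sigma$-finite measure. Then
\begin{equation}\label{eq-dual}
J(P,\Lambda)=\lim_{N\to\infty}\ \inf_\pi I_\pi(X_0;Y_0\,|\,X^N,Y^N).
\end{equation}

(c) The strong converse holds at $\gamma$ if
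\begin{equation}\label{eq-tail}
\lim_{u\to\infty}u\,\sup_{\theta\in\Theta}\tau_\theta(u)=0 .
\end{equation}

(d) If $K=\min(|\X|,|\Y|)$ is finite, then \eqref{eq-tail} holds, and for all $n\ge1$ and $0<\epsilon<1$,
\begin{equation}\label{eq-finite}
\log M^*(n,\epsilon,\gamma)\le nC(\gamma)+\frac{(\log K+3)\sqrt n}{2(1-\epsilon)} .
\end{equation}
\end{theorem}

By data processing, $J(P,\Lambda)\le\inf_{\theta\in\Lambda}I(P,W_\theta)$. For finite $\Y$ the quantizer $q(y)=y$ of order zero gives equality. Parts (a), (c) and (d) therefore contain the theorem of \cite{pmd06}, including its strong converse.

Part (b) locates the difference between \eqref{eq-F} and \eqref{eq-main}. For a fixed finitely supported $\pi$, the training pairs eventually identify $P\times W_\theta$. Exchanging the limit and the infimum in \eqref{eq-dual} would thus give $\inf_{\theta\in\Lambda}I(P,W_\theta)$. In the correct order, the least favourable prior may depend on the amount of training.

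The proof uses no property of $\mathscr L_\gamma$ other than that its members are nonempty. If a code is instead required to be reliable on some member of another given collection of sets, the theorem holds with that collection. The choice $\{\Theta\}$ gives the classical compound channel.

The next result compares the two formulas. Here and below, the first supremum in \eqref{eq-F} is over $\mathscr P$.

\begin{corollary}\label{cor-F}
Let the $\sigma$-algebra of $\Y$ be countably generated. Then
\[
F(\gamma')\le C(\gamma)\le F(\gamma)\qquad\text{for }0\le\gamma'<\gamma<1 .
\]
Thus $C(\gamma)=F(\gamma)$ at every continuity point $\gamma\in(0,1)$ of $F$. The strong converse holds at these points if $u\tau_\theta(u)\to0$ for each $\theta$, with no uniformity required.
\end{corollary}

For such $\Y$ and a given $\psi$, the two formulas can differ only at $\gamma=0$ and at the countably many jumps of $F$. Section~4 shows that a difference can occur at any prescribed $\gamma$.

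\section{Proof of the Coding Theorem}

Both directions reduce the problem to discrete memoryless channels (DMCs). The converse extracts a trained quantizer from a given decoder. The direct part builds a DMC from a given trained quantizer.

\subsection{Quantization of a Decoder and the Converse Part}

\begin{theorem}\label{theo-quant}
Fix a code with composition $P$ and a number $\delta>0$. There is a trained quantizer $q$ with the following property for every channel $W$ from $\A$ to $\Y$. With probability at least $1-\delta$ over $\mb t\sim(PW)^N$, the DMC $W^{q,\mb t}$ has a randomized decoder for the same codewords under which the error probability of each message is within $\delta$ of its error probability on $W$ under $\phi$.
\end{theorem}

The new decoder may depend on $W$ and $\mb t$. Only $q$ has to be universal. The size of $\Z$ is uncontrolled, so we also need a Fano inequality that does not involve it.

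\begin{lemma}\label{lem-fano}
Suppose that a code of length $n$, size $M$ and composition $P$, possibly with a randomized decoder, has maximum error at most $\epsilon<1$ on a DMC $V$. For $0<v\le\infty$, let $\sigma_v^2=E\big[\min(\imath_{P,V}^+,v)^2\big]$. Then
\[
\Big(1-\frac{n\Pr\{\imath_{P,V}>v\}}{1-\epsilon}\Big)\log M\le nI(P,V)+\frac{(\sigma_v+6/e)\sqrt n}{2(1-\epsilon)} .
\]
\end{lemma}

Both statements are proved in Appendix~\ref{app}. They combine as follows.

\begin{corollary}\label{cor-conv}
Suppose that a code of length $n$, size $M$ and composition $P$ has $e_{\max}(\theta)\le\epsilon<1$ for all $\theta$ in a nonempty set $\Lambda$.

(i) We have $(1-\epsilon)\log M\le nJ(P,\Lambda)+\log2$.

(ii) Let $\tau:\mathbb R\to[0,1]$ be nonincreasing, with $\Pr\{\imath_{P,W_\theta}>u\}\le\tau(u)$ for all $u$ and all $\theta\in\Lambda$. Put $\alpha_n=2n\tau(n-1)$ and $\beta_n^2=\int_0^n4u\,\tau(u-1)\,du$. Then
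\[
\Big(1-\frac{\alpha_n}{1-\epsilon}\Big)\log M\le nJ(P,\Lambda)+\frac{(\beta_n+3)\sqrt n}{2(1-\epsilon)} .
\]

(iii) If $K<\infty$, then $\log M\le nJ(P,\Lambda)+\dfrac{(\log K+3)\sqrt n}{2(1-\epsilon)}$.
\end{corollary}

\begin{proof}
Each claim has the form $r(\epsilon)\le nJ(P,\Lambda)$ with $r$ continuous. Let $0<\delta<1-\epsilon$ and take $q$ from Theorem~\ref{theo-quant}. For each $\theta\in\Lambda$, with probability at least $1-\delta$ over $\mb t$, the codewords can be decoded on $V=W_\theta^{q,\mb t}$ with maximum error at most $\epsilon+\delta$. It suffices to show that every such $V$ satisfies
\begin{equation}\label{eq-r}
nI(P,V)\ge r(\epsilon+\delta).
\end{equation}
Indeed, this gives $nI_q(P,W_\theta)\ge(1-\delta)\,r(\epsilon+\delta)^+$ for all $\theta\in\Lambda$. The same lower bound then holds for $nJ(P,\Lambda)$, and we let $\delta\downarrow0$.

For (i), inequality \eqref{eq-r} is the usual Fano inequality together with the concavity of $I(P,V)$ in $P$.

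For (ii), let $\mathbb P=P\times W_\theta$ and $\mathbb Q=P\times PW_\theta$. The event $\mc E=\{(x,y):\imath_{P,V}(x;q(\mb t,y))>u\}$ satisfies $\mathbb Q(\mc E)\le e^{-u}\mathbb P(\mc E)$. Splitting $\mc E$ according to whether $\imath_{P,W_\theta}>u-1$, we get
\[
\mathbb P(\mc E)\le\tau(u-1)+e^{u-1}\mathbb Q(\mc E)\le\tau(u-1)+\mathbb P(\mc E)/e .
\]
Hence $\Pr\{\imath_{P,V}>u\}\le2\tau(u-1)$. It follows that $n\Pr\{\imath_{P,V}>n\}\le\alpha_n$ and $\sigma_n\le\beta_n$. Lemma~\ref{lem-fano} with $v=n$ gives \eqref{eq-r}.

For (iii), note that $e^{\imath_{P,W}(x;y)}\le1/P(x)$ almost surely for every channel $W$. For discrete outputs we also have $e^{\imath_{P,W}(x;y)}\le1/PW(y)$. Therefore
\begin{equation}\label{eq-K}
E\,e^{\imath_{P,W}}\le K
\end{equation}
whenever $W$ has at most $K$ inputs, or is concentrated on at most $K$ outputs. This applies to $W_\theta$ and to $V$. Since $(w^+)^2\le4e^{-2}e^w$ for real $w$, every random variable $\xi$ satisfies
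\begin{equation}\label{eq-exp}
E\,e^{\xi}\le1\quad\Longrightarrow\quad\|\xi^+\|_2\le2/e .
\end{equation}
Taking $\xi=\imath_{P,V}-\log K$ yields $\sigma_\infty\le\log K+2/e$. Now apply Lemma~\ref{lem-fano} with $v=\infty$, and use $8/e<3$.
\end{proof}

\subsection{Direct Part}

Fix $P$, $\Lambda$ and a trained quantizer $q$ of order $N$, and let $R_0=\inf_{\theta\in\Lambda}I_q(P,W_\theta)$. We use blocks of length $b=N+L$, in which the first $N$ outputs train the quantizer for the remaining $L$. Put
\[
\mb X=(X_{N+1},\dots,X_b),\qquad \mb Z=\big(q(Y^N,Y_{N+1}),\dots,q(Y^N,Y_b)\big).
\]

\begin{lemma}\label{lem-block}
For every finitely supported prior $\pi$ on $\Lambda$,
\[
I_\pi(\mb X;\mb Z)\ge LR_0-|\A||\Z|\log(L+1).
\]
\end{lemma}

\begin{proof}
Given $\Xi=(\theta,Y^N)$, the $L$ pairs in $(\mb X,\mb Z)$ are i.i.d.\ with law $P\times W_\theta^{q,Y^N}$. Thus
\[
LR_0\le I_\pi(\mb X;\mb Z|\Xi)\le I_\pi(\mb X;\mb Z)+I_\pi(\Xi;\mb X,\mb Z).
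\]
Given its joint type, $(\mb X,\mb Z)$ is uniform on the type class, whatever the value of $\Xi$. The last term is therefore at most the logarithm of the number of joint types.
\end{proof}

We use the universal coding theorem for finite alphabets \cite[Thm.~10.2]{ck}. It says the following. For $R'>\delta>0$, for $k$ large in terms of $\delta$ and the alphabet sizes, and for every type $Q$ of length $k$, there is a code of rate at least $R'-\delta$ with all codewords of type $Q$ whose maximum error on every DMC $V$ is at most $\exp\{-k(E_r(R',Q,V)-\delta)\}$. Here
\[
E_r(R',Q,V)=\min_{V'}\big\{D(V'\|V|Q)+(I(Q,V')-R')^+\big\}.
\]

Let $0<R<R_0$. In state $\theta$, the passage from the $b$ inputs of a block to $\mb Z$ is a DMC $\widetilde W_\theta$ from $\A^b$ to $\Z^L$. By Lemma~\ref{lem-block} with point priors, we can fix $L$ and $R'$ such that
\[
bR<R'<\inf_{\theta\in\Lambda}I(P^b,\widetilde W_\theta).
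\]
Choose types $Q_k\to P^b$ by rounding all probabilities down to multiples of $1/k$ and giving the remaining mass to a cheapest element of $\A^b$. The cost of $Q_k$ is at most $b\Gamma(P)$. By Pinsker's inequality and the uniform continuity of mutual information on finite alphabets, $E_r(R',Q_k,\widetilde W_\theta)$ is bounded away from zero for all $\theta\in\Lambda$ and all large $k$.

Take $\delta$ small and $k=\lfloor n/b\rfloor$, and fill the unused positions with a cheapest letter of $\A$. For all large $n$ this gives a code that meets the cost constraint and has rate at least $R$. Its maximum error tends to zero exponentially in $n$, uniformly on $\Lambda$.

\begin{proof}[Proof of Theorem~\ref{theo-main}(a), (c) and (d)]
Let $C'$ be the right side of \eqref{eq-main}. The construction above shows that $\liminf_n n^{-1}\log M^*(n,\epsilon,\gamma)\ge C'$ for every $\epsilon$.

For the upper bounds, apply Corollary~\ref{cor-conv} to the confidence set $\Lambda=\{\theta:e_{\max}(\theta)\le\epsilon\}$, for which $J(P,\Lambda)\le C'$. Part (i) gives $\limsup_n n^{-1}\log M^*\le C'/(1-\epsilon)$, and (a) follows. Under \eqref{eq-tail}, part (ii) applies with $\tau=\sup_\theta\tau_\theta$. Then $\alpha_n\to0$ and $\beta_n^2=o(n)$, which proves (c). If $K<\infty$, then \eqref{eq-K} gives $\tau_\theta(u)\le Ke^{-u}$, and part (iii) gives \eqref{eq-finite}.
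\end{proof}

\subsection{Least Favourable Priors}

\begin{proof}[Proof of Theorem~\ref{theo-main}(b)]
Under any prior $\pi$, the inputs are independent and the pairs $(X_j,Y_j)$ are exchangeable. Hence
\[
I_\pi(\mb X;\mb Z)\le I_\pi(X^b;Y^b)=\sum_{j=1}^bI_\pi(X_j;Y^b,X^{j-1})\le b\,I_\pi(X_0;Y_0,X^{b-1},Y^{b-1}).
\]
Lemma~\ref{lem-block} now gives $bJ_{b-1}\ge LR_0-|\A||\Z|\log(L+1)$. Letting $L\to\infty$ and optimizing over $q$ shows that $J\le\lim_NJ_N$.

For the reverse inequality, fix $N$ and $0<\beta<1$. Since $\A$ is finite, one probability measure $\lambda$ dominates all $W_\theta(\cdot|a)$ with $a\in\A$ and $\theta\in\Lambda$. Then $\nu=P^N\times\lambda^{N+1}$ dominates the law of $\omega=(X^N,Y^N,Y_0)$ under every prior. Let $\Delta$ be the set of distributions $p$ on $\A$ with $p\ge\beta P$. Let $\mc S\subset L^2(\nu;\mathbb R^{\A})$ consist of the $\Delta$-valued functions $\omega\mapsto s(\cdot|\omega)$. The set $\mc S$ is closed, bounded and convex, hence weakly compact. Put
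\[
f(s,\pi)=E_\pi\log\frac{s(X_0|\omega)}{P(X_0)} .
\]
This function is affine in $\pi$ and concave in $s$. It is norm continuous in $s$ by domination and bounded convergence, and so it is weakly upper semicontinuous in $s$.

Fan's minimax theorem \cite{fan} states that $\max_s\inf_\pi f=\inf_\pi\max_sf$ when $f$ is concave and upper semicontinuous in $s$ on a compact convex set, and convex in $\pi$ on a convex set. For each $\pi$, the choice $s=(1-\beta)\Pr_\pi(X_0=\cdot\,|\omega)+\beta P$ gives $f(s,\pi)\ge J_N+\log(1-\beta)$. Consequently a single $s$ satisfies this inequality for every point prior $\theta\in\Lambda$. Fix a version of $s$ with all its values in $\Delta$.

The set $\Delta$ is compact, and its coordinates are bounded away from zero. We can therefore round $s$ measurably to a $\Delta$-valued function $s'\ge(1-\beta)s$ with finite range. Define the trained quantizer
\[
q(y^N,y)=\big(s'(\cdot|x^N,y^N,y)\big)_{x^N\in\A^N},
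\]
and let $Z_0=q(Y^N,Y_0)$. In a fixed state $\theta\in\Lambda$, $X^N$ is independent of $(X_0,Z_0)$ given $Y^N$. Moreover, $s'(\cdot|\omega)$ is a function of $(Z_0,X^N)$. Nonnegativity of divergence then gives
\[
I_q(P,W_\theta)=I_\theta(X_0;Z_0,Y^N,X^N)\ge E_\theta\log\frac{s'(X_0|\omega)}{P(X_0)}\ge J_N+2\log(1-\beta).
\]
Letting $\beta\downarrow0$ proves $J\ge J_N$.
\end{proof}

\subsection{Comparison with the Finite-Alphabet Formula}

\begin{proof}[Proof of Corollary~\ref{cor-F}]
Data processing gives $C\le F$. Let $q_1,q_2,\dots$ be quantizers of order zero whose partitions are successively finer and generate the $\sigma$-algebra of $\Y$. Then $I_{q_j}(P,W_\theta)\uparrow I(P,W_\theta)$ for every $P$ and $\theta$. Suppose that $\Lambda\in\mathscr L_{\gamma'}$ and $R<\inf_{\theta\in\Lambda}I(P,W_\theta)$. The measurable sets $\{\theta\in\Lambda:I_{q_j}(P,W_\theta)>R\}$ increase to $\Lambda$, so one of them belongs to $\mathscr L_\gamma$. By \eqref{eq-main}, $C(\gamma)\ge R$. This proves $F(\gamma')\le C(\gamma)$.

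For the strong converse, take codes of length $n$, size $M_n$ and composition $P_n$, with maximum error at most $\epsilon$ on $\Lambda_n\in\mathscr L_\gamma$. The function
\[
\tau'_\theta(u)=\sup_n\Pr\{\imath_{P_n,W_\theta}>u\}\le\tau_\theta(u)
\]
is measurable in $\theta$, because on a countably generated space the densities have jointly measurable versions. Let $0<\eta<1-\gamma$. By Egorov's theorem along integer $u$, and monotonicity in $u$, we have $u\tau'_\theta(u)\to0$ uniformly on a set $\Theta'$ with $\psi(\Theta')\ge1-\eta$. Apply Corollary~\ref{cor-conv}(ii) to $\Lambda_n\cap\Theta'\in\mathscr L_{\gamma+\eta}$, with $\tau=\sup_{\theta\in\Theta'}\tau'_\theta$. It gives $\limsup_n n^{-1}\log M_n\le F(\gamma+\eta)$. At a continuity point, the right side tends to $F(\gamma)=C(\gamma)$ as $\eta\downarrow0$.
\end{proof}

\section{Examples and Discussion}

We consider one model in which \eqref{eq-F} remains correct and one in which it fails. We then examine the two main restrictions in Theorem~\ref{theo-main}.

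\subsection{Ricean Fading}

Let $W_\theta(\cdot|x)=\mc{CN}(\theta x,1)$ and $\Gamma(x)=|x|^2$, and let $\psi$ be a nondegenerate complex Gaussian law. This is the example evaluated in \cite{pmd06}, although both of its alphabets are infinite. Here $I(P,W_\theta)$ is a nondecreasing function of $|\theta|$, and its supremum over $\mathscr P$ is $\log(1+|\theta|^2\mc P)$. Hence $F(\gamma)=\log(1+r_\gamma^2\mc P)$, where $r_\gamma$ is the $\gamma$-quantile of $|\theta|$. This function is continuous.

Let $p$ be the output density, and let $g$ be the probability density $g(y)=\pi^{-1}(1+|y|^2)^{-2}$. Then
\[
\imath_{P,W_\theta}\le2\log(1+|Y|^2)+\log\frac{g(Y)}{p(Y)} .
\]
Markov's inequality gives $\tau_\theta(u)\le(2+|\theta|^2\mc P)e^{-u/4}+e^{-u/2}$. Corollary~\ref{cor-F} thus yields $C(\gamma)=F(\gamma)$ and the strong converse for all $0<\gamma<1$. This agrees with the known Gaussian results \cite{rv,ydkp}.

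\subsection{Outputs with Unknown Labels}

Let $\Y=\mathbb N$. Given $P$, $W$ and $\eta>0$, call an output $y$ \emph{light} if $PW(y)<\eta$, and \emph{heavy} otherwise. Let $W^{[\eta]}$ be the channel obtained by merging all light outputs into one symbol. The quantity $I(P,W^{[\eta]})$ can only increase as $\eta$ decreases.

\begin{proposition}\label{prop-labels}
If $\{W_\theta:\theta\in\Lambda\}$ is closed under permutations of finitely many output symbols, then
\[
J(P,\Lambda)=\lim_{\eta\downarrow0}\ \inf_{\theta\in\Lambda}I\big(P,W_\theta^{[\eta]}\big).
\]
\end{proposition}

\begin{proof}
Let $q(y^N,y)$ be the first index $j$ with $y_j=y$, or $0$ if there is none. There are at most $1/\eta$ heavy outputs. All of them occur in $Y^N$ with probability at least $1-\eta^{-1}e^{-N\eta}$, and then the partition given by $q$ refines the one defining $W_\theta^{[\eta]}$. Letting $N\to\infty$ and then $\eta\downarrow0$ proves the lower bound on $J$.

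For the upper bound, fix $N$, $\theta\in\Lambda$ and $\eta$ with $\delta=(N+1)^2\eta\le1/2$. Choose a finite set $B$ of at least $N+1$ light outputs such that the other light outputs have total probability at most $\eta$. Let $(X_j,Y_j')$, $0\le j\le N$, be i.i.d.\ with law $P\times W_\theta$. Put $Y_j=\rho(Y_j')$, where $\rho$ is an independent uniform permutation of $B$ that fixes all other symbols. By hypothesis, this is the law induced by a finitely supported prior $\pi$ on $\Lambda$. Write $\mb Y=(Y_0,\dots,Y_N)$, and let $\bar{\mb Y}$ be this sequence with the light outputs merged.

Let $\mc E$ be the event that the light values among the $Y'_j$ are distinct and lie in $B$. Then $\Pr(\mc E^c)\le(N+1)\eta+\binom{N+1}2\eta\le\delta$. On $\mc E$, given all $(X_j,Y'_j)$, the light entries of $\mb Y$ form a uniformly random list of distinct elements of $B$. Define $\widetilde{\mb Y}=\mb Y$ on $\mc E$. On $\mc E^c$, obtain $\widetilde{\mb Y}$ by replacing the light entries with a fresh list of this kind. The conditional law of $\widetilde{\mb Y}$ given all $(X_j,Y_j')$ then depends only on $\bar{\mb Y}$. With $h_2$ denoting binary entropy,
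\begin{align*}
J_N\le I_\pi(X_0;\mb Y,X^N)&\le I(X_0;\widetilde{\mb Y},X^N)+h_2(\delta)+\delta\log|\A|\\
&\le I(X_0;\bar{\mb Y},X^N)+h_2(\delta)+\delta\log|\A| .
\end{align*}
The pairs $(X_j,\bar Y_j)$ are i.i.d., so the last mutual information is $I(P,W_\theta^{[\eta]})$. Take the infimum over $\theta$, let $\eta\downarrow0$, and apply Theorem~\ref{theo-main}(b).
\end{proof}

As an example, let $\X=\{0,1\}$ with no cost constraint, and fix $0\le\alpha<1$. A state consists of symbols $c_0,c_1$ and finite nonempty sets $B_0,B_1$, with $\{c_0\},\{c_1\},B_0,B_1$ pairwise disjoint. Input $x$ produces $c_x$ with probability $1-\alpha$, and otherwise a uniform element of $B_x$. Let $\Lambda_0$ be the countable set of these states.

In each state the output determines the input, so $I(P,W_\theta)=H(P)$. Let $P$ have full support and let $\eta\le(1-\alpha)\min_xP(x)$. Then $W_\theta^{[\eta]}$ can be degraded to the erasure channel with erasure probability $\alpha$, and it equals that channel when $B_0$ and $B_1$ are large. Hence $J(P,\Lambda_0)=(1-\alpha)H(P)$.

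Given any $0\le\gamma<1$, let $\psi$ give positive mass to every state of $\Lambda_0$, with total $1-\gamma$. Put mass $\gamma$ on one further state whose output is independent of its input. The only confidence set that avoids this state is $\Lambda_0$. Therefore
\[
C(\gamma)=(1-\alpha)\log2,\qquad F(\gamma)=\log2 .
\]
By Theorem~\ref{theo-main}(d), the strong converse holds at the smaller value.

\subsection{Discussion}

\emph{The training length cannot be bounded.} Let $\X=\{0,1\}$, and let input $x$ produce a uniform element of $B_x$, where the state is any pair of disjoint $k$-element sets $B_0,B_1\subset\mathbb N$. Proposition~\ref{prop-labels} gives $J(P,\Theta)=H(P)$.

Now let $q$ have order $N$. By the infinite Ramsey theorem, there is an infinite subset of $\mathbb N$ on which $q(y^N,y)$ depends only on the order relations among its arguments. Assign the first $2k$ elements of this subset alternately to $B_0$ and $B_1$. For each possible training sequence, $q$ is constant on each of at most $2N+1$ intervals that partition $B_0\cup B_1$. The two inputs give each interval probabilities that differ by at most $1/k$. The two quantized output laws are thus at total variation distance $d\le(2N+1)/(2k)$. Such a channel is a degraded version of the erasure channel with erasure probability $1-d$. Hence
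\[
\inf_\theta I_q(P,W_\theta)\le\frac{2N+1}{2k}\log2 ,
\]
which is arbitrarily small for fixed $N$ and large $k$.

\medskip
\emph{The tail condition is exact for one channel.} Suppose that there is a single state, no cost constraint, and finite capacity $C$. Then \eqref{eq-tail} is also necessary for the strong converse. Conditions of this kind for a known channel go back to Augustin \cite{augustin}, and we include the argument only to justify the hypothesis.

If \eqref{eq-tail} fails, there are $c>0$, $u_k\to\infty$ and $P_k$ with $\Pr\{\imath_{P_k,W}>u_k\}\ge c/u_k$. Fix $R>C$, put $n=\lfloor u_k/(3R)\rfloor$, and use i.i.d.\ inputs with law $P_k$. With probability at least $1-e^{-c/(3R)}-o(1)$, some position has information density above $3nR$. For each position, the sum over the other positions is below $-nR$ with probability at most $e^{-nR}$. Feinstein's lemma \cite{feinstein} provides a code of size $M$ with maximum error at most $\Pr\{\imath(X^n;Y^n)\le s\}+Me^{-s}$, for any $s$. With $s=2nR$ and $M=\lceil e^{nR}\rceil$, this bound is at most $e^{-c/(3R)}+o(1)$. Thus a rate above capacity is attained along a subsequence with error bounded away from one.

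\section{Conclusions}

We have determined the estimation-induced outage capacity, and with it the compound capacity, of memoryless channels with arbitrary alphabets. A scalar quantizer trained on past outputs, followed by a finite-alphabet universal decoder, achieves every rate below capacity. The strong converse holds under the tail condition \eqref{eq-tail}, and in particular whenever one alphabet is finite. Two questions remain. We do not determine the $\epsilon$-capacity when the strong converse fails. We also obtain no general algorithm for evaluating \eqref{eq-main}, because the training length is unbounded.

\appendix
\section{Auxiliary Results}\label{app}

This appendix proves the two statements used in the converse. The first proof adapts the energy-increment argument behind the weak regularity lemma of Frieze and Kannan \cite{fk}. Generating the partition from random samples is an idea from the work of Ishigami \cite{ishigami} and Tao \cite{tao}. We apply it to the decoding sets, with channel outputs as the samples.

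\begin{proof}[Proof of Theorem~\ref{theo-quant}]
Let $\kappa=1/\min_{a\in\A}P(a)$. Choose an integer $r$ with $Mn\kappa^n/\sqrt r\le\delta^2$, and put $N=nr$. Split the training sequence into blocks $\mb U_1,\dots,\mb U_r\in\Y^n$. For $\mb u\in\Y^n$, let $\mb u^{i\to y}$ denote $\mb u$ with its $i$th entry replaced by $y$. Define
\[
q(\mb U_1,\dots,\mb U_r,y)=\big(\phi(\mb U_j^{i\to y})\big)_{1\le j\le r,\ 1\le i\le n}.
\]
This map has finite range and does not depend on the channel.

Fix $W$ and put $\mu=PW$, so that the blocks are i.i.d.\ with law $\mu^n$. Let $\ell_a=dW(\cdot|a)/d\mu$, which satisfies $0\le\ell_a\le\kappa$. Norms and inner products are those of $L^2(\mu)$. Let $\mc F_j$ be the finite algebra on $\Y$ generated by the entries of $q$ that use $\mb U_1,\dots,\mb U_j$, with $\mc F_0$ trivial. Put $\ell_a^j=E_\mu[\ell_a|\mc F_j]$. On a cell $c$ of $\mc F_j$ this equals $W(c|a)/\mu(c)$, taken as zero if $\mu(c)=0$. It is jointly measurable in $y$ and the training sequence, and it lies in $[0,\kappa]$.

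For every training sequence, orthogonality of martingale increments gives
\[
\sum_{j=0}^{r-1}\sum_{a\in\A}\|\ell_a^{j+1}-\ell_a^j\|^2\le\sum_{a\in\A}\|\ell_a\|^2\le|\A|\kappa\le\kappa^2 .
\]
Hence there is a nonrandom index $j<r$, depending on $W$, such that
\begin{equation}\label{eq-energy}
E\|\ell_a^{j+1}-\ell_a^j\|\le\kappa/\sqrt r\qquad\text{for all }a\in\A,
\end{equation}
where the expectation is over the training sequence.

We now define the new decoder. Each quantized output identifies a cell of $\mc F_j$. The decoder draws a point from $\mu$ conditioned on that cell, independently in each position, and applies $\phi$ to the $n$ points. Under input $a$, the point drawn has density $\ell_a^j$.

Fix a message $m$ with codeword $(x_1,\dots,x_n)$, and let $g$ be the indicator of $\{\phi=m\}$. The old and new probabilities of correct decoding are
\[
p_m=\int g(\mb y)\prod_i\ell_{x_i}(y_i)\,\mu^n(d\mb y),\qquad
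\tilde p_m=\int g(\mb y)\prod_i\ell^j_{x_i}(y_i)\,\mu^n(d\mb y).
\]
Write $g_{\mb u,i}(y)=g(\mb u^{i\to y})$. Replace the factors one at a time. In the $i$th step, integrate first over $y_i$ and bound each of the other factors by $\kappa$. This gives
\begin{equation}\label{eq-hybrid}
|p_m-\tilde p_m|\le\kappa^{n-1}\sum_{i=1}^n\int\big|\langle g_{\mb u,i},\,\ell_{x_i}-\ell_{x_i}^j\rangle\big|\,\mu^n(d\mb u).
\end{equation}
The functions $\ell_a^j$ depend only on $\mb U_1,\dots,\mb U_j$. When we take the expectation of \eqref{eq-hybrid}, we may therefore replace $\mb u$ by $\mb U_{j+1}$. The function $g_{\mb U_{j+1},i}$ is $\mc F_{j+1}$-measurable and has norm at most one. Thus
\[
\big|\langle g_{\mb U_{j+1},i},\,\ell_{x_i}-\ell_{x_i}^j\rangle\big|
=\big|\langle g_{\mb U_{j+1},i},\,\ell^{j+1}_{x_i}-\ell_{x_i}^j\rangle\big|
\le\|\ell^{j+1}_{x_i}-\ell_{x_i}^j\| .
\]
By \eqref{eq-energy}, $E|p_m-\tilde p_m|\le n\kappa^n/\sqrt r$. Summing over the messages gives $E\max_m|p_m-\tilde p_m|\le\delta^2$, and Markov's inequality completes the proof.
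\end{proof}

Fano inequalities for nonvanishing maximum error originate with Ahlswede, G\'acs and K\"orner \cite{agk}. Remainders of order $\sqrt n$ were obtained, for bounded densities and for Gaussian channels, by Polyanskiy and Verd\'u \cite{pv} and by Liu, van Handel and Verd\'u \cite{lhv}. For finite $K$, the inequality of \cite{lhv} could replace Lemma~\ref{lem-fano}, with a different constant in \eqref{eq-finite}. Under \eqref{eq-tail} alone we need the version below. As in \cite{pv}, we control the fluctuations of the information density of the code. We do so by a leave-one-out decomposition of Efron--Stein type and a truncation.

\begin{proof}[Proof of Lemma~\ref{lem-fano}]
Let $S$ be a uniform message, $X^n$ its codeword, $Z^n$ the output and $\hat S$ the decision. Let $p$ denote probabilities under their joint law. Put
\[
h=-\log p(S|Z^n),\qquad \bar h=E[h|S].
\]
Then $h\ge0$, and $0\le\bar h=\log M-D\big(V^n(\cdot|X^n)\,\|\,p_{Z^n}\big)\le\log M$. Since $\Pr(\hat S=S|S)\ge1-\epsilon$,
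\begin{equation}\label{eq-step1}
(1-\epsilon)H(S|Z^n)\le E[\bar h\,1_{\hat S=S}]\le E[h\,1_{\hat S=S}]+E(\bar h-h)^+\le\frac1e+E(\bar h-h)^+ .
\end{equation}
For the last step, note that $E[h\,1_{\hat S=S}|Z^n]$ is a weighted sum of the numbers $-p(m|Z^n)\log p(m|Z^n)\le1/e$, with total weight at most one.

Let $Z_{-i}$ be $Z^n$ without its $i$th entry. Define
\[
G_i=\log\frac{V(Z_i|X_i)}{p(Z_i|Z_{-i})}=\xi_i+\zeta_i,\qquad
\xi_i=\imath_{P,V}(X_i;Z_i),\qquad
\zeta_i=\log\frac{PV(Z_i)}{p(Z_i|Z_{-i})}.
\]
Bayes' rule gives $h=-\log p(S|Z_{-i})-G_i$. Let $E_i$ denote expectation given $(S,Z_1,\dots,Z_i)$. The outputs are independent given $S$, so $E_i-E_{i-1}$ annihilates every function of $(S,Z_{-i})$. Therefore
\begin{equation}\label{eq-mart}
\bar h-h=\sum_{i=1}^n(E_i-E_{i-1})G_i .
\end{equation}

Split $G_i=G_i'+G_i''$, where $G_i''=\min\{G_i^+,(\xi_i-v)^+\}$. If $G_i\le0$, then $G_i'=G_i$. Otherwise $G_i'=(\min(\xi_i,v)+\zeta_i)^+$. In both cases
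\[
|G_i'|\le G_i^-+\min(\xi_i^+,v)+\zeta_i^+ .
\]
Summing over the value of $Z_i$ shows that $Ee^{-G_i}\le1$ and $Ee^{\zeta_i}\le1$. By \eqref{eq-exp}, $\|G_i^-\|_2$ and $\|\zeta_i^+\|_2$ are at most $2/e$. For a uniformly random position $i$, the pair $(X_i,Z_i)$ has law $P\times V$. Minkowski's inequality thus gives
\[
\sum_iE(G_i')^2\le n(\sigma_v+4/e)^2 .
\]
The sum $T=\sum_i(E_i-E_{i-1})G_i'$ has mean zero and orthogonal terms, and each $E_i-E_{i-1}$ is an orthogonal projection. Hence
\[
ET^+=\tfrac12E|T|\le\tfrac12\sqrt n\,(\sigma_v+4/e).
\]

Next, $0\le G_i''\le(\xi_i-v)^+$, and $\xi_i$ is a function of $(S,Z_i)$. It follows that $(E_i-E_{i-1})G_i''\le(\xi_i-v)^+$. By \eqref{eq-mart}, $\bar h-h\le T$ unless some $\xi_i$ exceeds $v$. That event has probability at most $n\Pr\{\imath_{P,V}>v\}$, and on it we still have $\bar h-h\le\log M$. Inserting these bounds into \eqref{eq-step1}, and using $1/e\le\sqrt n/e$, we obtain
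\[
(1-\epsilon)H(S|Z^n)\le\tfrac12\sqrt n\,(\sigma_v+6/e)+n\Pr\{\imath_{P,V}>v\}\log M .
\]
The lemma follows because $\log M-H(S|Z^n)\le\sum_iI(X_i;Z_i)\le nI(P,V)$.
\end{proof}

\end{document}
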